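# Optimal Rates for Markov Variational Approximations in Linear Inverse Problems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational methods for inverse problems of partial differential equations often approximate the posterior by a field with a local precision operator. The Variational Inverting Network (VINet) of Jia, Wu, Li and Meng, for example, uses Gaussian measures with covariance $(a+(-\Delta)^{\alpha/2})^{-2}$ and learns the function $a$. We determine how far this choice can be improved without giving up locality. We work on the unit cube in $\mathbb R^d$, with a fixed prior of this form with constant $a$ and even order $\alpha>d/2$. There are $N$ linearly independent $L^2$-bounded measurements, and the noise level $\sigma$ tends to zero. Over all Markov fields, Gaussian or not, the smallest gap in the evidence lower bound is of order $\sigma^{-2d/(d+2\alpha)}$, even when $N=1$. The VINet family attains this order, and for $d=\alpha=2$ it is within a factor of nine of the optimum. The largest total variation overlap of a Markov field with the posterior is of order $(\sigma\log^{1/2+\alpha/d}(1/\sigma))^N$. A mixture of Markov fields needs $\exp(\Theta(\sigma^{-d/\alpha}))$ components to reach a fixed accuracy. For $\alpha=2$ and measurements that illuminate the whole domain, we find the rate at which the optimal VINet variance collapses to zero, although the posterior variance does not. Finally, noise variances inferred under inverse Gamma priors of vanishing scale stay above a floor whose order we identify.

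**Keywords:** infinite-dimensional variational inference, inverse problems, Markov random fields, lower bounds, Brascamp–Lieb inequality

## 1 Introduction

In the Bayesian approach to inverse problems of partial differential equations (PDEs), the solution is a probability measure on a space of functions (Stuart, 2010). Sampling this measure is expensive. Variational inference (VI) replaces it by the member of a tractable family that maximizes the evidence lower bound (ELBO). On a function space the family must be chosen with care, since the objective is infinite for measures that are singular to the prior (Pinski et al., 2015).

Jia et al. (2023) meet this requirement in their VINet by learning the zeroth-order coefficient of an elliptic operator. They prove that the resulting Gaussian measures are equivalent to the prior. In the case they implement, the precision is a differential operator, so the measures are Markov fields (Rozanov, 1982; Lindgren et al., 2011). Equivalence shows that the family is admissible, but it does not measure its accuracy. Two lines of research bear on that question.

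Regarding fully factorized families, the shrinkage of variances is well understood (Turner and Sahani, 2011). Margossian et al. (2025) prove that such a family cannot match several measures of uncertainty at once. These are the closest impossibility results known to us. They concern finite-dimensional targets and approximations with no dependence at all.

Regarding structured families, sparse precision matrices are a standard remedy for this shrinkage (Tan and Nott, 2018). They have performed well numerically for PDE inverse problems (Povala et al., 2022; Nitzler et al., 2026), and Sheng et al. (2025) develop a theory for star-structured families. We know of no earlier rate for the best Markov approximation of a posterior on a function space.

This discussion leaves three questions:

1. How large is the ELBO gap of the VINet family when the data are informative?
2. Can it be reduced by learning more coefficients, by non-Gaussian local interactions, or by mixtures?
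3. What does the gap do to the reported uncertainty and to the estimated noise?

We study these questions for a fixed Whittle–Matérn prior of even order on the cube and finitely many $L^2$-bounded linear measurements, in the small-noise limit. There are four contributions:

1. The best ELBO gap over all Markov fields has order $\sigma^{-2d/(d+2\alpha)}$, and the VINet family attains it. For $d=\alpha=2$, no Markov family is asymptotically better by a factor of nine. For the VINet family itself, the rate holds for every real $\alpha>d/2$.
2. An anti-concentration inequality for Markov fields gives the optimal orders for the total variation overlap, the forward Kullback–Leibler (KL) divergence, and the logarithm of the size of a mixture.
3. For $\alpha=2$, under an illumination condition, every nearly optimal VINet measure has total variance of order $\sigma^{2(4-d)/(4+d)}$. Its credible balls have exponentially small posterior mass.
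4. Under inverse Gamma noise priors with shape $p$ and small scale, Markov VI estimates each noise variance to be of order $p^{-1-2\alpha/d}$, however small the scale is.

Several ideas in the proofs are borrowed. That short-range interactions force fluctuations is familiar in statistical mechanics (Ginibre, 1967; Dereudre and Flimmel, 2024). Our use of the Brascamp–Lieb inequality follows the slicing method of Ball (1989) and its adaptation to product measures by Livshyts et al. (2016). The mixture construction is the soft covering argument of Wyner (1975) and Cuff (2013). The variance bound uses the landscape function, as do the eigenvalue bounds of David et al. (2021) and Bachmann et al. (2024).

Section 2 gives the setting and the theorems. Section 3 applies them to the two model problems of Jia et al. (2023), and Section 4 concludes. All proofs are in the Appendix.

## 2 Markov Variational Families

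### 2.1 The Bayesian model and the approximating families

Let $\Omega=(0,1)^d$, and let $A=-\Delta$ with Neumann boundary conditions on $L^2(\Omega)$. Fix $\alpha>d/2$. A *potential* is a function $a\in L^\infty(\Omega)$ with positive essential infimum. We write
$$L_a=a+A^{\alpha/2},\qquad G_a=L_a^{-1},\qquad L=L_{a_0},$$
where $a_0>0$ is a fixed constant. The eigenfunctions $e_j$ of $L$ are uniformly bounded products of cosines, with eigenvalues $\lambda_j\asymp j^{\alpha/d}$. A *cosine polynomial* is a finite linear combination of the $e_j$. The prior and the VINet family are
$$\mu_0=\mathcal N(\bar u_0,L^{-2}),\qquad 
\mathcal V=\{\mathcal N(m,G_a^2):\ a\text{ a potential},\ m-\bar u_0\in D(L)\}.$$
Jia et al. (2023, Subsection 2.4) place a constant $\delta$ in front of $A^{\alpha/2}$. Rescaling $u$ removes it.

The data are
$$y=Hu+\sigma\eta,\qquad \eta\sim\mathcal N(0,I_N),\qquad Hu=\int_\Omega h\,u\,dx,$$
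where $h=(h_1,\dots,h_N)$ has linearly independent components in $L^2(\Omega)$. Unequal noise levels with fixed ratios are absorbed into $h$.

The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, may depend on $d,\alpha,a_0,H$, on an upper bound for $|y-H\bar u_0|$, and on parameters declared fixed. Statements involving $\sigma$ hold for all sufficiently small $\sigma$.

Let $\mu^\sigma$ be the posterior. The evidence is the density at $y$ of $\mathcal N(H\bar u_0,HL^{-2}H^*+\sigma^2I)$, which is of order one. Hence
$$\ell(u):=\frac{d\mu^\sigma}{d\mu_0}(u)\asymp\sigma^{-N}\exp\Big(-\frac{|Hu-y|^2}{2\sigma^2}\Big).\tag{2.1}$$
The difference between the log evidence and the best ELBO in a family $\mathcal Q$ is
$$\operatorname{Gap}_\sigma(\mathcal Q)=\inf_{\nu\in\mathcal Q}D_{\rm KL}(\nu\|\mu^\sigma).$$

**Definition 2.1.** The class $\mathcal M$ of *Markov fields* consists of the Borel probability measures on $L^2(\Omega)$ with the following property. Whenever $B_1,\dots,B_n$ are open balls with disjoint closures contained in $\Omega$, the restrictions $u1_{B_1},\dots,u1_{B_n}$ are conditionally independent given $u1_E$, where $E=\Omega\setminus\bigcup_jB_j$.

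We do not require Gaussianity, stationarity or absolute continuity.

**Lemma 2.2.** *If $\alpha$ is an even integer, then $\mathcal N(m,(L_a^2+t)^{-1})\in\mathcal M$ for every $m\in L^2(\Omega)$, every potential $a$ and every $t\ge0$. In particular, $\mathcal V\subset\mathcal M$.*

### 2.2 The gap in the evidence lower bound

Throughout, put
$$\theta=\frac{d}{d+2\alpha}.$$

**Theorem 2.3.** *Let $\alpha>d/2$ be an even integer. There are constants $c_\pm>0$, depending only on $d$ and $\alpha$, such that*
$$c_-\int_\Omega|h|^{2\theta}\le\liminf_{\sigma\to0}\sigma^{2\theta}\operatorname{Gap}_\sigma(\mathcal M)\le\limsup_{\sigma\to0}\sigma^{2\theta}\operatorname{Gap}_\sigma(\mathcal V)\le c_+\int_\Omega|h|^{2\theta}.$$
*For $d=\alpha=2$, one can take $c_-=0.041$ and $c_+=0.364$.*

For comparison, the information gained from the data is only $D_{\rm KL}(\mu^\sigma\|\mu_0)=N\log(1/\sigma)+O(1)$. The posterior determines $Hu$ accurately by making distant fluctuations cancel. A Markov field cannot do this, because the fluctuations in separate balls are conditionally independent. It must damp each ball separately.

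**Remark 2.4.** The lower bound does not depend on $y$ or $\bar u_0$. When the noise level is known, it therefore applies to every training pair in the VINet objective, for any architecture and any amount of training data.

If $\alpha$ is not an even integer, then $L_a$ is nonlocal and Lemma 2.2 is unavailable. A different argument gives the same rate.

**Theorem 2.5.** *For every real $\alpha>d/2$, we have $\operatorname{Gap}_\sigma(\mathcal V)\asymp\sigma^{-2\theta}$.*

### 2.3 Other divergences and mixtures

The obstruction is not specific to the reverse KL divergence. The following inequality says that a Markov field which spends $k$ nats relative to the prior cannot locate a measurement more precisely than $k^{-\alpha/d}$.

**Theorem 2.6.** *Let $\alpha>d/2$ be an even integer and $\nu\in\mathcal M$. Let $f$ be the density of the absolutely continuous part of $\nu$ with respect to $\mu_0$. For every real $k\ge2$ and every Borel function $\psi\ge0$ on $\mathbb R^N$,*
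$$\int f^{1-1/k}\,\psi(Hu)\,d\mu_0\le Ck^{N\alpha/d}\int_{\mathbb R^N}\psi.\tag{2.2}$$
*Moreover, for each $i$,*
$$\mathbb E^\nu\big((Hu)_i-y_i\big)^2\ge c\,\big(2+D_{\rm KL}(\nu\|\mu_0)\big)^{-2\alpha/d}.\tag{2.3}$$
*The constants do not depend on $\nu$, $k$ or $\psi$.*

We normalize the total variation distance $d_{\rm TV}$ to take values in $[0,1]$.

**Theorem 2.7.** *Let $\alpha>d/2$ be an even integer, and let $\mathcal Q$ be $\mathcal M$ or $\mathcal V$.*

1. *The best overlap satisfies*
$$1-\inf_{\nu\in\mathcal Q}d_{\rm TV}(\nu,\mu^\sigma)\asymp\Big(\sigma\log^{\frac12+\frac\alpha d}\frac1\sigma\Big)^N.$$
2. *We have $\inf_{\nu\in\mathcal Q}D_{\rm KL}(\mu^\sigma\|\nu)=N\log(1/\sigma)+O(1)$.*
3. *Fix $\varepsilon\in(0,1)$. Let $M_\sigma$ be the least number of components in a mixture of Markov fields within total variation distance $\varepsilon$ of $\mu^\sigma$. Then $\log M_\sigma\asymp\sigma^{-d/\alpha}$.*

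The prior itself has overlap of order $(\sigma\log^{1/2}(1/\sigma))^N$. Thus the best Markov field improves on ignoring the data by only a power of a logarithm in overlap, and by a bounded number of nats in forward KL divergence.

### 2.4 Variance and noise estimates

We first consider the variance that the VINet family reports.

**Assumption 2.8** (illumination). There are cosine polynomials $g_1,\dots,g_N$ with $\sum_ig_ih_i\ge1$ almost everywhere in $\Omega$.

**Theorem 2.9.** *Let $\alpha=2$ and $d\le3$, and let Assumption 2.8 hold. Fix $B\ge1$, and suppose that $\nu=\mathcal N(m,G_a^2)\in\mathcal V$ satisfies $D_{\rm KL}(\nu\|\mu^\sigma)\le B\operatorname{Gap}_\sigma(\mathcal V)$. Then*
$$\mathbb E^\nu\|u-m\|^2\asymp\sigma^{2(4-d)/(4+d)}.$$
*For each fixed level in $(0,1)$, the $L^2$ credible ball of $\nu$ centered at $m$ has posterior mass at most $\exp(-c\sigma^{-2d/(d+4)})$.*

The posterior covariance is a rank-$N$ perturbation of $L^{-2}$, so its trace is at least $\sum_{j>N}\lambda_j^{-2}$ for every $\sigma$. The approximation therefore loses uncertainty that the data cannot remove.

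Next let the noise variances $s_1,\dots,s_N$ be unknown, with independent priors $\mathrm{IG}(p,\beta)$. Following Jia et al. (2023), approximate the joint posterior by a product $\nu(du)\pi(ds)$. Put $\mathcal R_i=\mathbb E^\nu((Hu)_i-y_i)^2$. By conjugacy, the optimal $\pi$ is $\prod_i\mathrm{IG}(p+\frac12,\beta+\frac12\mathcal R_i)$. The remaining negative ELBO, up to a constant, and the mean of $s_i$ under $\pi$ are
$$\mathcal J(\nu)=D_{\rm KL}(\nu\|\mu_0)+\big(p+\tfrac12\big)\sum_{i=1}^N\log\big(\beta+\tfrac12\mathcal R_i\big),\qquad \hat s_i=\frac{\beta+\mathcal R_i/2}{p-1/2}.$$

**Theorem 2.10.** *Let $\alpha>d/2$ be an even integer, $p\ge1$ and $0<\beta\le p^{-2\alpha/d}$. If $\nu$ minimizes $\mathcal J$ to within $1$ over $\mathcal M$, or over $\mathcal V$, then*
$$\hat s_i\asymp p^{-1-2\alpha/d},\qquad i=1,\dots,N,$$
*with constants independent of $p$ and $\beta$. If instead $\nu$ minimizes $\mathcal J$ to within $1$ over all probability measures, then $\hat s_i=O(\beta)$ as $\beta\to0$ with $p$ fixed.*

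The floor is thus caused by the Markov restriction and not by the factorization between $u$ and $s$.

## 3 Examples

Both model problems of Jia et al. (2023) have $d=\alpha=2$.

### 3.1 The elliptic smoothing problem

Here $(Hu)_i=w(x_i)$ at distinct points $x_i$, where $-\kappa\Delta w+w=u$ with Neumann conditions and $\kappa>0$. The functions $h_i$ are Green's functions. They lie in $L^2$, and their distinct singularities make them linearly independent. The method of images shows that $h_1$ is bounded below by a positive constant. Assumption 2.8 therefore holds with a constant $g_1$ and all other $g_i$ equal to zero.

### 3.2 The Helmholtz source problem

For one sensor $x_1$ and one wavenumber $\kappa$, two components of $h$ are the real and imaginary parts of $-\frac i4H_0^{(1)}(\kappa|x-x_1|)$. The modulus of this function is bounded below on $\Omega$, and its phase factor extends continuously to $x_1$. Approximating that factor uniformly by cosine polynomials and rescaling verifies Assumption 2.8. Further sensors and wavenumbers preserve the assumption.

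For both problems, the theorems give the following orders.

| Quantity | Order |
|---|---|
| Best ELBO gap, Markov or VINet | $\sigma^{-2/3}$ |
| Best total variation overlap | $(\sigma\log^{3/2}(1/\sigma))^N$ |
| Logarithm of the required mixture size | $\sigma^{-1}$ |
| Total variance of a nearly optimal VINet measure | $\sigma^{2/3}$ |
| Total variance of the posterior | $1$ |
| Estimated noise variance as $\beta\to0$ | $p^{-3}$ |

## 4 Conclusion

For priors of even order, the single learned coefficient of VINet is already rate optimal among all Markov families, and the optimal gap grows polynomially as the noise vanishes. A better rate requires nonlocal dependence. In the linear model, adding the rank-$N$ operator $\sigma^{-2}H^*H$ to the prior precision removes the gap entirely. This supports the use of low-rank updates (Spantini et al., 2015) in amortized methods.

Our results are continuum statements for a fixed prior and a fixed forward map. They do not assess the reconstructions that Jia et al. (2023) report at finite noise levels. They also exclude point observations of $u$ itself, which are not $L^2$-bounded. We have not determined the exact constants in Theorem 2.3, and nonlinear forward maps remain open.

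## 5 Appendix

### 5.1 Standard results

**Brascamp–Lieb inequality** (Ball, 1989). Suppose that unit vectors $w_j$ in a Euclidean space $W$ and numbers $c_j>0$ satisfy $\sum_jc_jw_j\otimes w_j=I$. Then, for integrable $F_j\ge0$ on $\mathbb R$,
$$\int_W\prod_jF_j(\langle x,w_j\rangle)^{c_j}dx\le\prod_j\Big(\int F_j\Big)^{c_j}.$$

**Gaussian measures and determinants** (Bogachev, 1998; Simon, 2005). For a Hilbert–Schmidt operator $X$ with eigenvalues $x_j$, let $\det_2(I+X)=\prod_j(1+x_j)e^{-x_j}$. For two such operators,
$$\det\nolimits_2\big((I+X)(I+Y)\big)=\det\nolimits_2(I+X)\det\nolimits_2(I+Y)\,e^{-\operatorname{tr}XY}.$$
If $T$ is boundedly invertible and $T-I$ is Hilbert–Schmidt, then $\mathcal N(0,L^{-1}TT^*L^{-1})$ is equivalent to $\mathcal N(0,L^{-2})$. Its KL divergence from that measure is $-\frac12\log\det_2(TT^*)$.

**Golden–Thompson inequality** (Simon, 2005). For a bounded real function $U$ and $s>0$, we have $\operatorname{tr}e^{-s(A+U)}\le\operatorname{tr}(e^{-sA}e^{-sU})$.

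We also use the following consequence of $\lambda_j\asymp j^{\alpha/d}$:
$$\sum_j\log(1+t/\lambda_j^2)\asymp t^{d/(2\alpha)},\qquad t\ge1.\tag{5.1}$$

### 5.2 Local coordinates

In this subsection $\alpha$ is even, so $L$ is a differential operator. Take balls $B_j$ as in Definition 2.1 and functions $\phi_j\in C_c^\infty(B_j)$ with $\|L\phi_j\|=1$. Define
$$\xi_j=\langle u-\bar u_0,L^2\phi_j\rangle,\qquad z=u-\sum_j\xi_j\phi_j,\qquad v_j=H\phi_j.$$
Let $V$ be the matrix with columns $v_j$, so that $Hu=Hz+V\xi$. Let $\varphi$ be the standard normal density on $\mathbb R$.

**Lemma 5.1.** *Under $\mu_0$, the vector $\xi$ is standard normal and independent of $z$. Under any $\nu\in\mathcal M$, its coordinates are conditionally independent given $z$. Also, $VV^T\le HL^{-2}H^*$.*

*Proof.* The functions $L\phi_j$ have disjoint supports, so they are orthonormal. Under $\mu_0$, this gives $\operatorname{Cov}(\xi)=I$. Since $\operatorname{Cov}(u,\xi_j)=\phi_j$, it also gives $\operatorname{Cov}(z,\xi_j)=0$.

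Both $\xi_j$ and $z1_{B_j}$ are functions of $u1_{B_j}$, and $z1_E=u1_E$. Under $\nu$, the pairs $(\xi_j,z1_{B_j})$ are therefore independent given $z1_E$. Conditioning each pair on its second member preserves independence.

The last assertion is Bessel's inequality, because $w\cdot v_j=\langle L^{-1}H^*w,L\phi_j\rangle$ for $w\in\mathbb R^N$. ∎

We choose the $\phi_j$ from a sphere packing. Fix a lattice $\Lambda$ with minimal distance $2$, and let $Q$ be its Voronoi cell, of volume $\omega$. Fix $\phi\in C_c^\infty(B(0,1))$ with $\|(-\Delta)^{\alpha/2}\phi\|=1$ and $J:=\int\phi>0$. Given an open cube $U\subset\Omega$ and $r>0$, take all $x_j\in r\Lambda$ with $x_j+rQ\subset U$, and put
$$\phi_j=\kappa_rr^{\alpha-d/2}\phi\Big(\frac{\cdot-x_j}{r}\Big),\qquad \kappa_r=\big\|\big((-\Delta)^{\alpha/2}+a_0r^\alpha\big)\phi\big\|^{-1}.$$
Then $\|L\phi_j\|=1$, and $\kappa_r\to1$ as $r\to0$. The supports lie in balls with disjoint closures inside $U$. Moreover,
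$$v_j=\kappa_rJr^{\alpha+d/2}\bar h_j,\qquad \bar h_j=J^{-1}\int h(x_j+rx)\phi(x)\,dx.\tag{5.2}$$
Let $h^{(r)}=\sum_j\bar h_j1_{x_j+rQ}$. By Cauchy–Schwarz, the maps $h\mapsto h^{(r)}$ are uniformly bounded on $L^2(U)$. They converge to the identity on uniformly continuous functions. Hence $h^{(r)}\to h$ in $L^2(U)$.

### 5.3 Gaussian calculations

Let $K(a)=D_{\rm KL}(\mathcal N(0,G_a^2)\|\mathcal N(0,L^{-2}))$ and $\|G_ah\|^2=\sum_i\|G_ah_i\|^2$. For a fixed covariance, the optimal mean is the posterior mean. The centered posterior has density $\det(I+\sigma^{-2}HL^{-2}H^*)^{1/2}e^{-|Hu|^2/(2\sigma^2)}$ with respect to the centered prior. Therefore
$$\operatorname{Gap}_\sigma(\mathcal V)=\inf_a\Big(K(a)+\frac{\|G_ah\|^2}{2\sigma^2}\Big)-N\log\frac1\sigma+O(1).\tag{5.3}$$

Apply the formulas of Subsection 5.1 to $T=LG_a=I-(a-a_0)G_a$. The nonzero eigenvalues of $(a-a_0)G_a$ are those of the self-adjoint operator $G_a^{1/2}(a-a_0)G_a^{1/2}$. We obtain
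$$K(a)=\tfrac12\|(a-a_0)G_a\|_{\rm HS}^2+\sum_j(\rho_j-1-\log\rho_j),\tag{5.4}$$
where $\rho_j>0$ are the eigenvalues of the quadratic form of $L$ relative to that of $L_a$.

Put $m_*=\bar u_0+L^{-2}H^*(HL^{-2}H^*)^{-1}(y-H\bar u_0)$, so that $Hm_*=y$. Define
$$\nu_t=\mathcal N(m_*,(L+t)^{-2})\in\mathcal V,\qquad f_t=d\nu_t/d\mu_0.$$
Under $\nu_t$, the vector $Hu-y$ is centered Gaussian with covariance at most $Ct^{-2}I$.

**Lemma 5.2.** *For real $\alpha>d/2$, $q\ge1$ and $t\ge1$, we have $\log\mathbb E^{\nu_t}f_t^q\le C_qt^{d/\alpha}$. Consequently, $K(a_0+t)\le D_{\rm KL}(\nu_t\|\mu_0)\le Ct^{d/\alpha}$.*

*Proof.* In the standardized eigencoordinates of the prior, $\nu_t$ has means $m_j$ with $\sum_jm_j^2\le C$. Its standard deviations are $(1+x_j)^{-1}$, where $x_j=t/\lambda_j$. A one-dimensional Gaussian integral bounds the contribution of coordinate $j$ by
$$q\log(1+x_j)-\tfrac12\log\big(1+q-q(1+x_j)^{-2}\big)+\tfrac12q(q+1)m_j^2.$$
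The first two terms cancel to first order at $x_j=0$, so their sum is at most $C_q\log(1+x_j^2)$. Now use (5.1). The consequence follows from Jensen's inequality. ∎

**Lemma 5.3.** *Let $\alpha$ be even, let $b$ be positive and continuous on $\overline\Omega$, and put $R_t=(L+tb)^{-1}$. As $t\to\infty$, we have $tR_th\to h/b$ in $L^2$, and*
$$\limsup t^{-d/\alpha}K(a_0+tb)\le\gamma\Big(\frac12+\frac\alpha d\Big)\int_\Omega b^{d/\alpha},\qquad \gamma=\int_{\mathbb R^d}\frac{(2\pi)^{-d}\,d\xi}{(1+|\xi|^\alpha)^2}.$$

*Proof.* We have $\|tR_t\|\le1/\min b$. For $f\in D(L)$, we have $tR_t(bf)=f-R_tLf\to f$. The first claim follows by density.

Let $k_{x,\tau}=\sum_je_j(x)e_j/(\lambda_j+\tau)$ be the kernel of $(L+\tau)^{-1}$. For large $\tau$, it satisfies $\|k_{x,\tau}\|^2\le C\tau^{d/\alpha-2}$ uniformly in $x$. By the method of images, it is the sum over the reflections $x'$ of $x$ of
$$s^{d/\alpha-1}\Gamma\big(s^{1/\alpha}(\cdot-x')\big),\qquad s=a_0+\tau.$$
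Here $\Gamma$ has Fourier transform $(1+|\xi|^\alpha)^{-1}$. It decays exponentially and satisfies $\|\Gamma\|^2=\gamma$. Thus, for each $x\in\Omega$, the measures $\tau^{2-d/\alpha}k_{x,\tau}^2$ converge weakly to $\gamma\delta_x$.

With $k=k_{x,tb(x)}$, the resolvent identity gives
$$R_t(\cdot,x)=k+tR_t\big[(b(x)-b)k\big].$$
The second term has norm $o(\|k\|)$ for each $x$, and $O(\|k\|)$ uniformly in $x$. Dominated convergence yields
$$\|bR_t\|_{\rm HS}^2\sim\gamma\, t^{d/\alpha-2}\int_\Omega b^{d/\alpha}.\tag{5.5}$$

Let $n_j\ge0$ be the eigenvalues of $b^{1/2}L^{-1}b^{1/2}$. For $a=a_0+tb$, we have $\rho_j=(1+tn_j)^{-1}$ and
$$\rho_j-1-\log\rho_j=\int_0^ts\Big(\frac{n_j}{1+sn_j}\Big)^2ds.$$
The numbers $n_j/(1+sn_j)$ are the eigenvalues of $bR_s$. Hence (5.4) gives
$$K(a_0+tb)\le\tfrac12t^2\|bR_t\|_{\rm HS}^2+\int_0^ts\|bR_s\|_{\rm HS}^2\,ds.$$
Inserting (5.5) finishes the proof. ∎

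### 5.4 Proof details

**Proof of Lemma 2.2.** The Cameron–Martin space is $\mathcal E=D(L)$, with inner product $\langle L_af,L_ag\rangle+t\langle f,g\rangle$. Let $\mathcal E_j$ consist of its elements that vanish outside $B_j$. These subspaces are orthogonal because $L_a$ is local. Multiplication by smooth cutoffs shows that their sum consists of all elements vanishing on $E$. Let $\mathcal E_0$ be the orthogonal complement of this sum.

Correspondingly, $u=m+u_0+\sum_{j\ge1}u_j$ with independent centered Gaussian terms, and $u_j$ vanishes outside $B_j$. The functionals $\langle\cdot,\psi1_E\rangle$, $\psi\in L^2(\Omega)$, separate the points of $\mathcal E_0$. They are therefore dense in its dual. Hence $u_0$ is almost surely a measurable function of $u_01_E=(u-m)1_E$. Conditioning on $u1_E$ is thus the same as conditioning on $u_0$, which leaves $u_1,\dots,u_n$ independent. ∎

**Proof of Theorem 2.3.**

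*Lower bound.* Under $\mu^\sigma$, the conditional law of $\xi$ given $z$ is Gaussian with precision $P=I+\sigma^{-2}V^TV$. Consider a product measure at finite KL divergence from this law, with coordinate variances $s_j$. Gaussians maximize entropy at fixed variance, so its divergence is at least
$$\tfrac12\sum_j(P_{jj}s_j-1-\log s_j)-\tfrac12\log\det P\ge\tfrac12\sum_j\log P_{jj}-\tfrac12\log\det P.$$
This is the classical mean-field bound. By Lemma 5.1, $\det P=\det(I+\sigma^{-2}VV^T)\le C\sigma^{-2N}$. The same lemma and the chain rule for KL divergence now give
$$\operatorname{Gap}_\sigma(\mathcal M)\ge\tfrac12\sum_j\log(1+|v_j|^2/\sigma^2)-N\log(1/\sigma)-C.$$

Let $\zeta>0$ be constant on each cube of a finite dyadic partition of $\Omega$. In each cube, use the packing with $r=\zeta\sigma^{2/(d+2\alpha)}$. Each cell has volume $\omega\zeta^d\sigma^{2\theta}$. By (5.2) and the convergence of $h^{(r)}$,
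$$\liminf_{\sigma\to0}\sigma^{2\theta}\operatorname{Gap}_\sigma(\mathcal M)\ge\int_\Omega\frac{\log(1+J^2\zeta^{d+2\alpha}|h|^2)}{2\omega\zeta^d}\,dx.$$
Let $\zeta^{d+2\alpha}$ converge almost everywhere on $\{h\ne0\}$ to $16/(J^2|h|^2)$. Fatou's lemma gives the lower bound with
$$c_-=\frac{\log17}{2\omega}\Big(\frac{J^2}{16}\Big)^\theta.$$

*Upper bound.* Put $\gamma'=\gamma(\frac12+\frac\alpha d)$ and $t=\sigma^{\theta-1}$, so that $t^{d/\alpha}=(\sigma t)^{-2}=\sigma^{-2\theta}$. By (5.3) and Lemma 5.3,
$$\limsup_{\sigma\to0}\sigma^{2\theta}\operatorname{Gap}_\sigma(\mathcal V)\le\int_\Omega\Big(\gamma'b^{d/\alpha}+\frac{|h|^2}{2b^2}\Big)dx$$
for every positive continuous $b$ on $\overline\Omega$. The pointwise infimum of the integrand is $c_+|h|^{2\theta}$, where
$$c_+=\min_{s>0}\big(\gamma's^{d/\alpha}+\tfrac12s^{-2}\big).$$
Truncate the pointwise minimizer to $[1/n,n]$, taking the value $1/n$ where $h=0$, and approximate it by continuous functions with values in that interval. The integrand at the truncated minimizer is bounded by its value at $b=1$. Dominated convergence as $n\to\infty$ proves the upper bound. The middle inequality of the theorem follows from Lemma 2.2.

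*Constants for $d=\alpha=2$.* Here $\gamma=1/(4\pi)$, so $c_+=\frac32\big(\frac3{8\pi}\big)^{2/3}<0.364$. The hexagonal lattice has $\omega=2\sqrt3$. The function $\phi_*=(1-|x|^2)^2\in H_0^2(B(0,1))$ satisfies $\int\phi_*=\pi/3$ and $\|\Delta\phi_*\|^2=64\pi/3$. By smooth approximation, $J^2$ can be taken arbitrarily close to $\pi/192$. Finally,
$$\frac{\log17}{4\sqrt3}\Big(\frac\pi{3072}\Big)^{1/3}>0.041.\qquad∎$$

**Proof of Theorem 2.5.** For the upper bound, take $a=a_0+\sigma^{\theta-1}$ in (5.3) and use Lemma 5.2. For the lower bound, it suffices to prove that, for all small $\epsilon$,
$$\|G_ah_1\|\le\epsilon\quad\Longrightarrow\quad K(a)\ge c\epsilon^{-d/\alpha}.\tag{5.6}$$
Indeed, with $\epsilon=\sigma^{1-\theta}$, one of the two terms in the infimum in (5.3) is then at least $c\sigma^{-2\theta}$.

Let $\tau=c_0/\epsilon$, with $c_0$ to be chosen, and put
$$X=\tau(L+\tau)^{-1},\qquad Y=\tau(L_a+\tau)^{-1}.$$
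Consider the indices $j$ with $\lambda_j\le\tau$. Their number is of order $\tau^{d/\alpha}$.

*Step 1: modulation.* Multiplication by $e_j$ is bounded in the form norm of $L_a+\tau$, uniformly in $a$, $\tau$ and these $j$. For the potential term, this follows from $a\ge0$ and $|e_j|\le2^{d/2}$. For the other terms, extend functions evenly and periodically. Then $e_j$ is a combination of at most $2^d$ characters with frequencies $|\zeta|^\alpha\le\tau$, and
$$|\xi+\zeta|^\alpha+\tau\le C(|\xi|^\alpha+\tau).$$
Passing to the dual norm gives
$$\|Y^{1/2}(h_1e_j)\|^2\le C\|Y^{1/2}h_1\|^2\le C\tau\langle h_1,G_ah_1\rangle\le Cc_0.$$

*Step 2: the resolvents differ.* The measure of $\{|e_j|<s\}$ tends to zero with $s$, uniformly in $j$. Hence $\inf_j\|h_1e_j\|>0$. Choose a cosine polynomial $\chi$ close to $h_1$ in $L^2$. For large $\tau$, the function $\chi e_j$ lies in the spectral subspace $\{L\le2\tau\}$, on which $X\ge1/3$. Since $Y\le I$, Step 1 gives
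$$\|Y^{1/2}(\chi e_j)\|\le C\big(\sqrt{c_0}+\|\chi-h_1\|\big).$$
Fix $c_0$ and $\|\chi-h_1\|$ small enough. Then $\langle\chi e_j,(X-Y)\chi e_j\rangle\ge c$ for all our indices. Therefore
$$\|\chi\|_\infty^4\|X-Y\|_{\rm HS}^2\ge\|\chi(X-Y)\chi\|_{\rm HS}^2\ge c\tau^{d/\alpha}.$$

*Step 3: comparison with $K(a)$.* Write $Y=X^{1/2}SX^{1/2}$. The eigenvalues $\rho_j'$ of the positive operator $S$ are those of the form $L+\tau$ relative to $L_a+\tau$. With $Z=(I+S)^{1/2}X^{1/2}$, we have
$$X-Y=Z^*(I-S)(I+S)^{-1}Z,\qquad Z^*Z=X+Y\le2I.$$
Adding $\tau$ to both forms moves each Rayleigh quotient toward $1$. Apply the min–max principle separately to the eigenvalues above and below $1$. This gives
$$\|X-Y\|_{\rm HS}^2\le4\sum_j\Big(\frac{1-\rho_j'}{1+\rho_j'}\Big)^2\le4\sum_j\Big(\frac{1-\rho_j}{1+\rho_j}\Big)^2\le C\sum_j(\rho_j-1-\log\rho_j).$$
By (5.4), the last sum is at most $K(a)$. This proves (5.6). ∎

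**Proof of Theorem 2.6.**

*Step 1: choice of balls.* The matrix $\int hh^T$ is positive definite. Choose $R$ so that $\{|h|=R\}$ is null and $\int_{\{|h|<R\}}hh^T$ is positive definite. Use the packing with $U=\Omega$, keeping only the indices with $|\bar h_j|<R$. By (5.2) and bounded convergence,
$$r^{-2\alpha}VV^T\longrightarrow\frac{J^2}{\omega}\int_{\{|h|<R\}}hh^T\qquad(r\to0).$$
For all small $r$, it follows that $VV^T\ge cr^{2\alpha}I$ and
$$\tau_j:=v_j^T(VV^T)^{-1}v_j\le Cr^d.$$
Take $r=c_1k^{-1/d}$ with $c_1$ small enough that every $\tau_j\le1/k$. Then $\det(VV^T)^{-1/2}\le Ck^{N\alpha/d}$. Also, $\sum_j\tau_j=N$.

*Step 2: slicing.* Put $t=1-1/k$. Take the Lebesgue decompositions of the law of $z$ and of the conditional laws in Lemma 5.1. A product containing a singular factor is singular, so
$$f=f_0(z)\prod_jp_j(\xi_j,z),\qquad\int f_0\,d\mu_0\le1,\qquad\int p_j(\cdot,z)\varphi\le1.$$
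Fix $z$, and let $q_j=p_j^t\varphi$ and $c_j=1-\tau_j\in[t,1]$. Since $\varphi\le1$, Jensen's inequality gives
$$\int q_j^{1/c_j}\le\int p_j^{t/c_j}\varphi\le1.$$

The projection of the $j$-th coordinate vector onto $W=\ker V$ is $\sqrt{c_j}\,w_j$ for a unit vector $w_j$, and $\sum_jc_jw_j\otimes w_j=I_W$. For $\xi^0\in W^\perp$, apply the Brascamp–Lieb inequality to $F_j(s)=q_j(\xi_j^0+\sqrt{c_j}\,s)^{1/c_j}$. Using $-c_j\log c_j\le\tau_j$, we obtain
$$\int_W\prod_jq_j(\xi_j^0+x_j)\,dx\le\prod_jc_j^{-c_j/2}\le e^{N/2}.$$
Multiply by $\psi(Hz+V\xi^0)$ and integrate over $W^\perp$. This yields
$$\int\psi(Hz+V\xi)\prod_jq_j(\xi_j)\,d\xi\le e^{N/2}\det(VV^T)^{-1/2}\int\psi.$$
Since $\int f_0^t\,d\mu_0\le1$, integration over $z$ proves (2.2).

*Step 3: the second moment.* We may assume that $D=D_{\rm KL}(\nu\|\mu_0)$ and $\mathcal R=\mathbb E^\nu((Hu)_i-y_i)^2$ are finite. Then $\mathcal R>0$. Apply (2.2) to the single measurement $h_i$, with $k=2+D$ and $\psi(s)=e^{-(s-y_i)^2/\mathcal R}$. By Jensen's inequality,
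$$e^{-2}\le e^{-D/k-1}\le\mathbb E^\nu\big[f^{-1/k}\psi((Hu)_i)\big]\le Ck^{\alpha/d}\sqrt{\mathcal R}.$$
This is (2.3). ∎

**Proof of Theorem 2.7.** We use the identity $1-d_{\rm TV}(\nu,\mu^\sigma)=\int\min(f,\ell)\,d\mu_0$.

*Part 1.* Let $k=\log(1/\sigma)$. By (2.1),
$$\min(f,\ell)\le f^{1-1/k}\ell^{1/k}\le Cf^{1-1/k}e^{-|Hu-y|^2/(2k\sigma^2)}.$$
Thus (2.2) bounds the overlap of any Markov field by $Ck^{N\alpha/d}(\sigma\sqrt k)^N$.

Conversely, take $q=4N+4$ in Lemma 5.2, and choose $t$ with $C_qt^{d/\alpha}=k/2$. Markov's inequality gives
$$\nu_t(f_t>\sigma^{-1/4})\le\sigma^{N+1}e^{k/2}=\sigma^{N+1/2}.$$
On the set $T=\{|Hu-y|\le\sigma\sqrt k\}$, we have $\ell\ge c\sigma^{1/2-N}\ge\sigma^{-1/4}$. Under $\nu_t$, the covariance of $Hu-y$ is at most $Ct^{-2}I$, and $\sigma t\sqrt k\to0$. Hence $\nu_t(T)\ge c(\sigma t\sqrt k)^N$. The overlap of $\nu_t$ is at least $\nu_t(T)-\sigma^{N+1/2}$. Since $t\asymp k^{\alpha/d}$, this has the required order.

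*Part 2.* Jensen's inequality and (2.2) with $k=2$ give
$$D_{\rm KL}(\mu^\sigma\|\nu)\ge-2\log\int\sqrt{f\ell}\,d\mu_0\ge N\log(1/\sigma)-C.$$
By (2.1), the choice $\nu=\mu_0$ gives the matching upper bound.

*Part 3, lower bound.* By (2.1), there is a fixed $R$ such that $T=\{|Hu-y|\le R\sigma\}$ satisfies $\mu^\sigma(T^c)\le(1-\varepsilon)/2$. Consider a mixture of $M$ Markov fields within distance $\varepsilon$ of $\mu^\sigma$. Its absolutely continuous part has density $f=\sum_i\pi_if_i$. We have
$$f^{1-1/k}\le\sum_i(\pi_if_i)^{1-1/k},\qquad\sum_i\pi_i^{1-1/k}\le M^{1/k}.$$
Applying (2.2) to each component yields
$$\frac{1-\varepsilon}2\le\int_T\min(f,\ell)\,d\mu_0\le(CM\sigma^{-N})^{1/k}\cdot C(R\sigma k^{\alpha/d})^N.$$
Choose $k=c\sigma^{-d/\alpha}$ so that the last factor is at most $(1-\varepsilon)/(2e)$. Then $CM\sigma^{-N}\ge e^k$.

*Part 3, upper bound.* Let $t=\|H\|^2/\sigma^2$ and $\mathcal C'=(L^2+t)^{-1}$. Write $\mu^\sigma=\mathcal N(m_\sigma,\mathcal C_\sigma)$. Then $\mathcal C'\le\mathcal C_\sigma\le L^{-2}$. Hence $\mu^\sigma$ is the mixture of the Markov fields $\mathcal N(Z,\mathcal C')$ with $Z\sim\mathcal N(m_\sigma,\mathcal C_\sigma-\mathcal C')$. Moreover,
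$$\mathcal C'^{-1/2}(\mathcal C_\sigma-\mathcal C')\mathcal C'^{-1/2}\le tL^{-2},$$
and the right side is trace class. The components are therefore almost surely equivalent to $\mu^\sigma$, with densities $q(Z,u)$, say. By (5.1), the mutual information of $Z$ and $u$ satisfies
$$I:=\mathbb E\log q(Z,u)\le\tfrac12\log\det(\mathrm{Id}+tL^{-2})\le C\sigma^{-d/\alpha}.$$

Draw $Z_1,\dots,Z_M$ independently and give the components equal weights. Split $q$ according to whether $q\le e^s$. Bound the first part by its variance and the second by its mean. The expected total variation distance from $\mu^\sigma$ is then at most
$$\tfrac12\sqrt{e^s/M}+\mathbb P\big(\log q(Z,u)>s\big)\le\tfrac12\sqrt{e^s/M}+\frac{I+1}{s}.$$
The last step uses $\mathbb E(\log q)_-\le1/e$. Taking $s=2(I+1)/\varepsilon$ and $M=\lceil e^s/\varepsilon^2\rceil$ completes the proof. ∎

**Proof of Theorem 2.9.** By (2.1) and Theorem 2.3,
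$$D_{\rm KL}(\nu\|\mu_0)\le C\sigma^{-2d/(d+4)},\qquad\epsilon:=\|G_ah\|\le C\sigma^{4/(d+4)}.\tag{5.7}$$

*Upper bound on the variance.* Put $G=(L_a+1)^{-1}$. For $f\in D(A)$,
$$(L_a+1)(g_if)=g_i(L_a+1)f-2\nabla g_i\cdot\nabla f-f\Delta g_i,\qquad\|f\|_{H^1}\le\|(L_a+1)f\|.$$
Thus $(L_a+1)g_iG$ is bounded uniformly in $a$. By duality,
$$\|G(g_ih_i)\|\le C\|Gh_i\|\le C\epsilon.$$
Let $w=G1$. The maximum principle gives $(1+\|a\|_\infty)^{-1}\le w\le1$. Together with Assumption 2.8, it also gives $w\le\sum_iG(g_ih_i)$. Hence $\|w\|\le C\epsilon$.

Test the equation $(L_a+1)w=1$ against $f^2/w$, with $f$ smooth. Since $\nabla w\cdot\nabla(f^2/w)\le|\nabla f|^2$, we obtain $L_a+1\ge1/w$ as quadratic forms. Therefore $L_a+1\ge\frac12(A+1/w)$.

The Neumann heat kernel satisfies $e^{-sA}(x,x)\le C(1+s^{-d/2})$. The min–max principle, the Golden–Thompson inequality and Jensen's inequality give
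$$\operatorname{tr}G^2\le C\int_0^\infty\!\!\int_\Omega s(1+s^{-d/2})e^{-s/w}\,dx\,ds\le C\int_\Omega w^{2-d/2}\le C\epsilon^{2-d/2}.$$
For small $\sigma$ this is at most $1/4$, which forces $L_a\ge1$. Then
$$\mathbb E^\nu\|u-m\|^2=\operatorname{tr}G_a^2\le4\operatorname{tr}G^2\le C\sigma^{2(4-d)/(4+d)}.$$

*Lower bound on the variance.* A Gaussian integral and (5.1) give, for every $m$ and every $t\ge1$,
$$\log\mathbb E^{\mu_0}e^{-t\|u-m\|^2/2}\le-ct^{d/4}.\tag{5.8}$$
The variational formula for KL divergence implies
$$\tfrac t2\operatorname{tr}G_a^2\ge ct^{d/4}-D_{\rm KL}(\nu\|\mu_0).$$
Take $t=C_1\sigma^{-8/(d+4)}$ with $C_1$ large, and use (5.7).

*Credible balls.* By Markov's inequality, the radius $R$ of the credible ball satisfies $R^2\le C\sigma^{2(4-d)/(4+d)}$. By (2.1) and (5.8), its posterior mass is at most
$$C\sigma^{-N}\exp\big(tR^2/2-ct^{d/4}\big).$$
Take $t=c_1\sigma^{-8/(d+4)}$ with $c_1$ small. Since $d/4<1$, the exponent is at most $-c\sigma^{-2d/(d+4)}$. Decreasing $c$ absorbs the prefactor. ∎

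**Proof of Theorem 2.10.** Put
$$x=\frac{2+D_{\rm KL}(\nu\|\mu_0)}p,\qquad T_i=p^{2\alpha/d}\big(\beta+\tfrac12\mathcal R_i\big).$$
Compare $\nu$ with $\nu_t$ for $t=p^{\alpha/d}$. By Lemma 5.2, this competitor has KL divergence at most $Cp$ from the prior. Its values of $\mathcal R_i$ are at most $Cp^{-2\alpha/d}$. Near optimality, divided by $p+\frac12$, therefore gives
$$\tfrac23x+\sum_i\log T_i\le C.\tag{5.9}$$
On the other hand, (2.3) gives $T_i\ge cx^{-2\alpha/d}$. Substitution into (5.9) shows that $x\le C$. Hence $T_i\ge c$ for every $i$, and (5.9) then gives $T_i\le C$. This proves the first claim.

Now fix $p$. The prior law of $Hu$ has a bounded density. Data processing and the Gaussian entropy bound give, for any $\nu$ at finite divergence,
$$D_{\rm KL}(\nu\|\mu_0)\ge-\tfrac12\sum_i\log\mathcal R_i-C.$$
Thus $\mathcal J(\nu)\ge p\sum_i\log(\beta+\mathcal R_i/2)-C$. By (2.1), the competitor $\mu^{\sqrt\beta}$ has $\mathcal J\le pN\log\beta+C$. Every unrestricted near minimizer therefore has $\mathcal R_i=O(\beta)$, and hence $\hat s_i=O(\beta)$. ∎
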